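# Generalized roof duality: polynomial kernels in every degree and matchings in degree three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized roof duality bounds a pseudo-boolean polynomial from below by a submodular relaxation, which is selected by linear programming and minimized by a graph cut. It can fix some variables, but it comes with no guarantee on how many remain. We prove that a nearly tight bound always makes the problem small. Let the polynomial have integer coefficients, and let the relaxation be a sum of graph-cut expressible terms of bounded order, with arbitrary rational weights. Then deciding whether the minimum is within $\kappa\ge1$ of the bound reduces, in randomized polynomial time, to a problem in $O(\kappa^{17})$ variables. The exponent is independent of the degree.

We also identify the linear program that selects the relaxation. For cubic relaxations it is a matching problem. With integer data it has a half-integral optimum, which is found by logarithmically many maximum flows and one unweighted matching computation. For the generator-based quartic relaxations, it encodes general linear feasibility and has unbounded denominators.

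*Keywords:* Roof duality, Higher-order, Persistency, Kernelization, Matching

## 1. Introduction

Let $\mathbf B=\{0,1\}$ and $V=\{1,\dots,n\}$, and let

$$f(x)=\sum_{Q\subseteq V,\ |Q|\le m}a_Q\prod_{i\in Q}x_i \tag{1}$$

be a polynomial with integer coefficients and fixed degree bound $m\ge2$. We study the NP-hard problem of minimizing $f$ over $\mathbf B^n$.

For $m=2$, roof duality [11,5] uses one maximum flow to obtain a lower bound and optimal values for some variables. Kahl and Strandmark [14] extended the method to higher degrees. They select a submodular relaxation by linear programming, minimize it, fix variables, and repeat. They evaluate the method by the quality of the bound and by the number of variables removed, and they identify the construction of the relaxation as a main cost. This leaves two questions. Does a good bound guarantee that most variables can be removed? And is general linear programming needed? Our answers are as follows.

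(i) Suppose the relaxation is a sum of expressible terms, each involving at most $m$ of the original variables. Then the question "is $\min f\le\tau$?" reduces in randomized polynomial time to $O(\kappa^{17})$ variables, where $\kappa\ge1$ bounds the distance from the lower bound to $\tau$ (Theorem 3). Such a reduction is called a *polynomial kernel*. It covers the cubic and quartic bounds of [14]. Besides fixing variables, it imposes relations between pairs of variables.

(ii) For cubic relaxations, the linear program of [14] is a half-integral matching problem on pairs of variables (Theorems 10 and 11). Their entire procedure can be carried out with maximum flows alone (Theorem 13).

(iii) For the quartic relaxations built from generators, the same program encodes general linear feasibility, and its denominators are unbounded (Theorem 15).

### 1.1. Related work

Higher-order roof duality goes back to Lu and Williams [19]. Kolmogorov [16] introduced the framework of submodular and bisubmodular relaxations. In practice one often reduces to a quadratic function first [12], and the choice among reductions has been treated as an inference problem [10]. Shekhovtsov [22] obtains stronger persistencies from larger linear programs. These works do not bound the size of the remaining problem in terms of the gap.

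The closest result to (i) is the kernel of Kratsch and Wahlström [17] for Almost 2-SAT, recently derandomized by Koana and Kumabe [15]. It gives a kernel above the quadratic roof dual. It also applies to expressible relaxations with a bounded common denominator, but that denominator multiplies the parameter. The branching algorithms of Iwata, Wahlström and Yoshida [13] likewise work with discrete relaxations. By (iii), optimized relaxations have no such denominator, and rounding their coefficients to a fixed grid introduces an error in every term. Our proof uses only the integrality of $f$.

We take the tensor argument from Lovász [18] and the use of gammoids from [17]. Representations by subspaces also appear in [15], and our sampling step is in the spirit of Clarkson [7]. The main new ingredient is the unevenly weighted network of Lemma 8.

With unit capacities, the matching problem in (ii) is a form of the triangle-free 2-matching problem of Cornuéjols and Pulleyblank [8]; see also [3]. We are not aware of an earlier connection to roof duality. Repeatedly approximating a residual problem by a network is an idea used by Axiotis et al. [2] for decomposable submodular functions. Result (iii) is modelled on the universality theorems of Průša and Werner [21].

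### 1.2. A brief example

The running example of [14] is

$$f=-2x_1+x_2-x_3+4x_1x_2+4x_1x_3-2x_2x_3-2x_1x_2x_3 .$$

Submodularity fails by four units on the pair $12$ and by four on the pair $13$. Each unit of the cubic coefficient can match one unit on $12$ with one on $13$, so a maximum matching has size two. Theorem 10 gives the value of the linear program as

$$\tfrac12\big(f(\mathbf 0)+f(\mathbf 1)-8+2\big)=-2,$$

which here is the minimum of $f$.

### 1.3. Outline

Section 2 recalls the framework and proves a quantitative form of persistency. Section 3 contains the kernel. Sections 4 and 5 treat cubic and quartic relaxations, and Section 6 lists what remains open.

## 2. Submodular relaxations

### 2.1. Problem formulation

Write $\bar x_i=1-x_i$, $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The *literals* are the $x_i$ and the $\bar x_i$. A *relaxation* of $f$ is a submodular function $g:\mathbf B^{2n}\to\mathbf R$ with

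$$g(x,\bar x)=f(x),\qquad g(x,y)=g(\bar y,\bar x).$$

A function is *expressible* if it is the minimum, over auxiliary variables, of a quadratic submodular polynomial. For a class $\mathcal G$, Kahl and Strandmark consider

$$g^*_{\rm GRD}(f)=\max_{g}\min_{x,y}g(x,y)\qquad\text{and}\qquad \gamma(f)=\max_g g(\mathbf 0,\mathbf 0), \tag{2}$$

where $g$ ranges over the relaxations of $f$ in $\mathcal G$. We use two of their classes.

- $\mathcal G_3$ consists of all symmetric submodular polynomials of degree at most three.
- $\mathcal G_4$ consists of all sums of *generators* $\frac12(E(u)+E(u'))$. Here $E$ is an expressible function of at most four arguments. The vector $u$ selects $x_i$ or $y_i$ for distinct indices $i$, and $u'$ correspondingly selects $\bar y_i$ or $\bar x_i$. This cone is finitely generated [23].

Their procedure finds a relaxation attaining $\gamma(f)$ and minimizes it. If $(\mathbf 0,\mathbf 0)$ is not a minimizer, some variables are fixed and the procedure starts again. After at most $n+1$ rounds it has a restriction $f_0$ with $\min f_0=\min f$, and a relaxation $g$ of $f_0$ with

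$$\min g=\gamma(f_0)\ge g^*_{\rm GRD}(f_0)\ge g^*_{\rm GRD}(f). \tag{3}$$

This takes polynomial time [14, Theorem 10]. The last inequality holds because the classes are closed under fixing variables.

**Definition 1.** A relaxation is *$m$-local* if it is given as a sum of expressible functions, each depending only on the $x_i,y_i$ with $i$ in a set of at most $m$ indices. Each summand is specified by a quadratic submodular polynomial with rational coefficients and its own auxiliary variables.

Rational members of $\mathcal G_4$ are 4-local. By [4], a cubic polynomial is submodular exactly when all the numbers

$$b_{ij}=a_{ij}+\sum_k a_{ijk}^+ \tag{4}$$

are nonpositive. Apply the identity

$$x_ix_jx_k=-\bar x_i\bar x_j\bar x_k+x_ix_j+x_ix_k+x_jx_k+\text{(affine)} \tag{5}$$

to the positive cubic terms of such a polynomial. The result is an affine function minus a nonnegative combination of products of two or three variables, each product entirely plain or entirely complemented. These summands are expressible [4], so rational members of $\mathcal G_3$ are 3-local.

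### 2.2. Persistency

Identify points of $\mathbf B^n$ with subsets of $V$. For a relaxation $g$, the function $G(A,B)=g(A,V\setminus B)-\min g$ satisfies

$$\begin{gathered}G(A,B)=G(B,A)\ge0,\\ G(A,B)+G(A',B')\ge G(A\cap A',B\cup B')+G(A\cup A',B\cap B').\end{gathered} \tag{6}$$

**Lemma 2.** *Let $G$ satisfy (6), and put $t(X)=G(X,X)$ and $h(X)=G(\emptyset,X)$. Then:*

(a) $G(A\cap B,A\cup B)\le G(A,B)$.

(b) $t((X\cap J)\cup I)\le t(X)+2G(I,J)$ *whenever* $I\subseteq J$.

(c) $t(\mathrm{maj}(X,Y,Z))\le t(X)+t(Y)+t(Z)$, *where* $\mathrm{maj}$ *is the coordinatewise majority.*

(d) *$h$ is submodular and $t-2h$ is nondecreasing.*

**Proof.** For (a), apply (6) to $(A,B)$ and $(B,A)$. For (b), apply (6) twice, dropping a nonnegative term each time:

$$\begin{aligned}G(X,X)+G(I,J)&\ge G(X\cup I,X\cap J),\\ G(X\cap J,X\cup I)+G(I,J)&\ge t((X\cap J)\cup I).\end{aligned}$$

For (c), take $I=Y\cap Z$ and $J=Y\cup Z$ in (b), and note that $2G(I,J)\le t(Y)+t(Z)$.

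Submodularity of $h$ is the case $A=A'=\emptyset$ of (6). For $X\subseteq Y$, the rest of (d) follows by adding

$$G(X,Y)+h(X)\ge h(Y)+t(X),\qquad t(Y)+h(X)\ge h(Y)+G(Y,X).\qquad\square$$

When $G(I,J)=0$, part (b) is the usual persistency [16,14]: the variables in $I$ may be fixed to 1, and those outside $J$ to 0.

## 3. Polynomial kernels

### 3.1. Main result

Throughout this section, implied constants depend only on $m$.

**Theorem 3.** *Fix $m\ge2$. Suppose we are given a polynomial $f$ with integer coefficients, an $m$-local relaxation $g$ of $f$, and an integer $\tau$, of total bit length $N$. Put $\kappa=\max(1,\tau-\min g)$. In randomized polynomial time one can compute an integer polynomial $f'$ of degree at most $m$ and an integer $\tau'$ such that:*

1. *$f'$ has $O(\kappa^{17})$ variables, and $(f',\tau')$ has bit length polynomial in $\kappa$;*
2. *with probability at least $1-2^{-N}$, we have $\min f\le\tau$ if and only if $\min f'\le\tau'$.*

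Together with (3), this gives the following.

**Corollary 4.** *For integer cubic polynomials with the class $\mathcal G_3$, and integer quartic polynomials with the class $\mathcal G_4$, the same conclusion holds with $\kappa=\max(1,\tau-g^*_{\rm GRD}(f))$ and no relaxation supplied.*

To prove the theorem, we forbid pairs of literals one at a time, always keeping a minimizer. We stop when the ranges of the local terms add up to a polynomial in $\kappa$. There may still be many terms, each with a tiny range, but integrality then forces almost all monomials to cancel.

### 3.2. Normalization

Put $L=\min g$. If $\tau<L$, the answer is no. If $\kappa\ge N$, return $(f,\tau)$.

*Small gaps.* If $\kappa\le\log_2N$, we solve the problem by branching, much as in [13]. Pick a variable and minimize $g$ with each of its two values fixed. Suppose one of the minima is less than $\min g+\frac12$. By Lemma 2(a,b), imposing that value raises $\min f$ by less than one, and hence not at all, so we impose it. Otherwise we try both values, and each raises $\min g$ by at least $\frac12$. A branch is abandoned once $\min g>\tau$. There are $O(4^\kappa)=O(N^2)$ leaves.

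From now on $\log_2N<\kappa<N$.

*Nonnegative terms.* After applying persistency, we may assume that $g(\mathbf0,\mathbf0)=L$. The quadratic polynomials specifying $g$ define a network in which each arc belongs to one summand. Compute a maximum flow. The sum of these polynomials then equals

$$L+\sum_{(u,v)}r_{uv}\,u\bar v, \tag{7}$$

where the $r_{uv}\ge0$ are the residual capacities, the source has value 1 and the sink has value 0.

Write $e$ both for a summand and for its set of indices. Minimize the residual terms of $e$ over its auxiliary variables to obtain a function $g_e\ge0$, and put

$$G_e(A,B)=\tfrac12\big(g_e(A,V\setminus B)+g_e(B,V\setminus A)\big).$$

Each $G_e$ satisfies (6), and $\sum_eG_e=G$. Define $t_e,h_e,t,h$ as in Lemma 2. Then $t=f-L$ and $h(V)=0$.

Moreover, $h(X)$ is the minimum capacity of a cut whose source side meets $V$ in $X$, in an explicitly known network. This network consists of a residual network and a reversed copy, with halved capacities and the fixed nodes merged into the terminals.

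*A starting point.* Substituting $y=\bar x$ in (7) writes $f-L$ as the minimum, over auxiliary variables, of the violated weight in a 2-CNF formula. That problem has an $O(\sqrt{\log N})$-approximation [1]. (Weights can be capped at $N^2$, rounded to multiples of $N^{-2}$ and simulated by repeated clauses.) So we either conclude that $\min f>\tau$, or find a point where $t=O(\kappa\sqrt{\log N})$. Complementing variables, we may assume that

$$t(\emptyset)=h(\emptyset)\le K\qquad\text{for a positive integer }K=O(\kappa^{3/2}).$$

### 3.3. Forbidden pairs

A *pair* consists of two literals, possibly equal but not complementary. It is *true* at $X$ if both literals are. It is *positive*, *mixed* or *negative* according as it has the form $\{x_a,x_b\}$, $\{x_a,\bar x_b\}$ or $\{\bar x_a,\bar x_b\}$.

For a pair $p$ whose variables lie in $e$, let

$$c_e(p)=\min\{t_e(X): p\text{ is true at }X\}.$$

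The *weight* of $p$ is the sum of $c_e(p)$ over these $e$. The pairs true at $X$ have total weight at most $m^2t(X)$.

**Lemma 5.** *Let $A$ be a nonempty set of literals on distinct variables of $e$. There is a set $Y$ at which all of them are true and $t_e(Y)\le3^{|A|}\max_{p\subseteq A}c_e(p)$.*

**Proof.** For $|A|\le2$ this follows from the definition. Otherwise omit each of three literals in turn and apply induction. The majority of the three resulting sets works, by Lemma 2(c). $\square$

We maintain a list of forbidden positive and mixed pairs, initially empty. Forbidding $\{x_a,\bar x_b\}$ imposes the *implication* $x_a\le x_b$. Forbidding $\{x_a,x_b\}$ puts $a$ and $b$ in *conflict*. We use the following notation.

- $\mathcal L$ is the lattice of sets obeying the implications.
- $\Gamma(X)$ is the set of variables in conflict with a member of $X$.
- $\mathcal D=\{X\in\mathcal L: X\cap\Gamma(X)=\emptyset\}$ is the current domain.

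A pair is *live* if it is true somewhere in $\mathcal D$, which can be tested by 2-SAT. It is *essential* if it is true at every minimizer of $f$ in $\mathcal D$. Forbidding an inessential pair preserves the minimum.

For the analysis, let $S$ be an inclusion-minimal minimizer in the current $\mathcal D$, and let $F_S$ be the set of literals false at $S$. A proper subset $X\in\mathcal L$ of $S$ belongs to $\mathcal D$, so integrality gives $t(X)\ge t(S)+1$. Lemma 2(d) now yields

$$t(S)\le K,\qquad h(S)\le K,\qquad h(X)\ge h(S)+\tfrac12\quad(X\in\mathcal L,\ X\subsetneq S). \tag{8}$$

### 3.4. Finding an inessential pair

Consider a network with a source and a sink in which some other nodes are labelled by literals. For a set $F$ of nodes, let $\rho(F)$ be the minimum capacity of a cut separating the source from both $F$ and the sink. This function is nondecreasing and submodular. A literal is identified with the set of nodes it labels.

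The *width* of the network is the value of $\rho$ on all literals. The *margin* of a literal $u$ over $F$ is $\rho(F\cup u)-\rho(F)$. By submodularity, enlarging $F$ cannot increase a margin.

**Lemma 6.** *Let $\mathcal P$ be a set of live pairs, let $P>0$, and let $R\le N^{O(1)}$ be a positive integer. Suppose that for each $C\subseteq\mathcal P$ a network $\mathcal N(C)$ of width at most $R$ can be built in polynomial time. Suppose also that each essential $p\in\mathcal P$ has a set of "bad" pairs such that:*

1. *the bad pairs have total weight at most $P$ and include all pairs of $\mathcal P$ true at $S$;*
2. *if $C$ consists of $p$ and pairs that are not bad, then both literals of $p$ have margin at least $\frac18$ over $F_S$ in $\mathcal N(C)$.*

*If $\mathcal P$ has total weight greater than $25600R^2P$, then an inessential pair in $\mathcal P$ can be found in randomized polynomial time, with exponentially small error probability.*

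**Proof.** We first describe how to mark positions in a list $p_0,\dots,p_s$ of pairs, where $s=2560R^2$.

Build $\mathcal N(\{p_0,\dots,p_s\})$, and let $D$ be 16 times its number of arcs. Replace each capacity $c$ by $\lfloor D\min(c,R)\rfloor$. On sets of literals, the new cut function $\rho'$ satisfies $D\rho-D/16\le\rho'\le D\rho$. Thus a margin of at least $\frac18$ becomes at least $D/16$.

Split all arcs into unit arcs, and attach $DR$ outgoing unit arcs to the sink and to each labelled node. The sets of these new arcs that can be reached by arc-disjoint paths from the source form a gammoid. A linear representation of a gammoid can be computed in randomized polynomial time [20], [17, Theorem 5]. With probability at least $0.99$, we therefore obtain a vector space $\Omega$ of dimension at most $DR$, with subspaces $\pi_u$ and $\pi_{\rm sink}$, such that

$$\dim\Big(\pi_{\rm sink}+\sum_{u\in F}\pi_u\Big)=\rho'(F)$$

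for every set $F$ of literals. A failed representation can only lower dimensions.

Fix an order of the two literals in every pair, and assign to $(u,u')$ the *block* $\pi_u\otimes\pi_{u'}$. Mark a position if its block has dimension at least $D^2/256$ modulo the sum of the blocks in all other positions. Since $\dim(\Omega\otimes\Omega)\le D^2R^2$, at most $256R^2$ positions are marked.

Now put $p_0=p$, and draw $p_1,\dots,p_s$ independently from $\mathcal P$ in proportion to weight. Let $q(p)$ be the probability that position 0 is marked. If $p$ is drawn in the same way, the positions are exchangeable. Hence the weighted average of $q$ is less than $0.1$.

Suppose that $p$ is essential. With probability at least $0.9$, no sampled pair is bad. In that case put $\Omega_0=\pi_{\rm sink}+\sum_{u\in F_S}\pi_u$. Every sampled pair has a literal in $F_S$, so its block vanishes in $(\Omega/\Omega_0)\otimes(\Omega/\Omega_0)$. If the representation is correct, the block of $p$ has dimension at least $(D/16)^2$ in this quotient. Thus $q(p)\ge0.8$.

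Estimate every $q(p)$ to within $0.1$ by repetition, and return a pair with the smallest estimate. $\square$

### 3.5. Positive pairs

Let $\mathcal N^+$ be the network for $h$, with an infinite arc for each implication and with node $v$ labelled $x_v$. Its width is $h(\emptyset)\le K$. By (8), each $x_a$ with $a\in S$ has margin at least $\frac12$ over $F_S$.

Lemma 6 therefore applies to the live positive pairs, with $\mathcal N(C)=\mathcal N^+$, $R=K$ and $P=m^2K$. The bad pairs are those true at $S$. We forbid inessential positive pairs until the live ones have total weight $O(K^3)$.

**Lemma 7.** *At this point one can compute numbers $d(v)\ge0$ with $d(V)=O(K^3)$, where $d(X)=\sum_{v\in X}d(v)$, such that $\phi=h+d$ satisfies*

$$t(Z)-t(X)\le2\big(\phi(Z)-\phi(X)\big)\qquad(X\subseteq Z\in\mathcal D). \tag{9}$$

**Proof.** By Lemma 2(d), the function $\mu_e=t_e-2h_e+t_e(\emptyset)$ is nondecreasing, and it vanishes at $\emptyset$. Put

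$$\varepsilon_e=t_e(\emptyset)+3^m\max_p c_e(p),$$

where $p$ ranges over the live positive pairs in $e$ and an empty maximum is zero.

Let $Z\in\mathcal D$ meet $e$. Apply Lemma 5 to the literals $x_v$ with $v\in Z\cap e$. It gives $Y\supseteq Z\cap e$ with

$$\mu_e(Z)\le\mu_e(Y)\le t_e(Y)+t_e(\emptyset)\le\varepsilon_e.$$

Set $d(v)=\sum_{e\ni v}\varepsilon_e$. Only terms meeting $Z\setminus X$ change between $X$ and $Z$, so $\sum_e(\mu_e(Z)-\mu_e(X))\le d(Z\setminus X)$. This implies (9). $\square$

Inequality (9) stays valid as $\mathcal D$ shrinks.

### 3.6. Mixed pairs

We now need margins for negative literals. The difficulty is that a variable may be absent from $S$ because of conflicts, which $h$ does not see. We use two copies of the network, one much heavier than the other.

Put $\beta=8(K+d(V)+1)$, so that $\beta\ge8(\phi(S)+1)$. For a set $C$ of mixed pairs, let $\mathcal L_C$ consist of the members of $\mathcal L$ at which no pair of $C$ is true. Build a network $\mathcal K(C)$ as follows.

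1. Take the network for $\beta h$, with infinite arcs enforcing $\mathcal L_C$. Call its variable nodes $v'$ and leave them unlabelled.
2. Take the network for $\phi$, with infinite arcs enforcing $\mathcal L$. Reverse all arcs and exchange its source and sink. Call its variable nodes $v''$, and label $v''$ by $\bar x_v$.
3. Identify the two sources and the two sinks. For every conflict $\{a,b\}$, add infinite arcs $a'\to b''$ and $b'\to a''$.

For a cut, let $X$ be the set of $v$ with $v'$ on the source side, and $Y$ the set of $v$ with $v''$ on the sink side. The least capacity of a cut with given $(X,Y)$ is

$$\beta h(X)+\phi(Y)\qquad\text{if }X\in\mathcal L_C,\quad Y\in\mathcal L,\quad \Gamma(X)\cap Y=\emptyset, \tag{10}$$

and is infinite otherwise.

Let $\mathcal N(C)$ be the union of $\mathcal N^+$, $\mathcal K(\emptyset)$ and $\mathcal K(C)$, sharing only the source and the sink. Its margins are the sums of the margins in the three parts. The choice $(X,Y)=(\emptyset,V)$ shows that its width is at most $K+2(\beta K+d(V))=O(K^4)$.

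**Lemma 8.** *The live mixed pairs and these networks satisfy conditions 1 and 2 of Lemma 6 with $P=O(K^3)$.*

**Proof.** Let $p=\{x_a,\bar x_b\}$ be essential. The literal $x_a$ has the required margin in $\mathcal N^+$. For $\bar x_b$, consider

$$\mathcal E=\{Y\in\mathcal L: Y\supseteq S,\ Y\cap\Gamma(S)=\emptyset\}.$$

This family contains $S$ and is closed under unions. Put $\phi_0=\min_{\mathcal E}\phi\le\phi(S)$.

Forcing $F_S$ to the sink side in (10) means requiring $Y\supseteq S$. To bound a margin from below, we may force further nodes to the sink side.

*Case 1: every $Y\in\mathcal E$ containing $b$ has $\phi(Y)\ge\phi_0+\frac18$.* Let the bad pairs be those true at $S$. In $\mathcal K(\emptyset)$, require also that $X\subseteq S$. There is such a cut of capacity $\beta h(S)+\phi_0$.

Consider a finite cut that in addition has $b\in Y$. If $X=S$, then $Y\in\mathcal E$, and the capacity is at least $\beta h(S)+\phi_0+\frac18$. If $X\ne S$, then (8) makes it at least $\beta h(S)+\beta/2$, which is larger still. So the margin is at least $\frac18$.

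*Case 2: otherwise.* Let $U$ minimize $\phi$ among the members of $\mathcal E$ containing $b$. Then $\phi(U)<\phi_0+\frac18$. Since $U\supseteq S$, this gives $h(U)<K+1$. Let the bad pairs be the live mixed pairs true at $S$ or at $U$.

We first bound their weight. Let $\{x_i,\bar x_j\}$ be live and true at $U$, with $i,j\in e$. Choose $Y\ni i$ attaining $c_e(\{x_i,x_i\})$. Lemma 2(d) and $h_e\ge0$ give

$$\begin{aligned}c_e(\{x_i,\bar x_j\})\le t_e(U\cap Y)&\le t_e(Y)+2h_e(U\cap Y)-2h_e(Y)\\&\le c_e(\{x_i,x_i\})+2h_e(U).\end{aligned}$$

The positive pair $\{x_i,x_i\}$ is live. Summing over $e,i,j$ shows that the bad pairs have total weight $O(K^3)$.

Let $C$ consist of $p$ and pairs that are not bad, so that $U\in\mathcal L_C$. In $\mathcal K(C)$, require also that $X\subseteq U$. Put

$$h_0=\min\{h(X):X\in\mathcal L_C,\ X\subseteq U\}\le h(U).$$

Since $\Gamma(U)\cap S=\emptyset$, there is a cut with $Y=S$ of capacity $\beta h_0+\phi(S)$. Suppose the margin is less than $\frac18$. Then some cut with $X\subseteq U$ and $Y\supseteq S\cup\{b\}$ has capacity less than $\beta h_0+\phi(S)+\frac18$. By the choice of $\beta$,

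$$\phi(Y)<\phi(S)+\tfrac18,\qquad h(X)<h(U)+\tfrac18. \tag{11}$$

The set $X\cup S$ lies in $\mathcal E$, so $\phi(X\cup S)>\phi(U)-\frac18$. It is contained in $U$, so also $h(X\cup S)>h(U)-\frac18$. By submodularity,

$$h(X\cap S)\le h(S)+h(X)-h(X\cup S)<h(S)+\tfrac14.$$

Now (8) forces $S\subseteq X$. Hence $a\in X$, and $b\in X$ because $p\in C$. Also $Y$ avoids $\Gamma(S)\subseteq\Gamma(X)$.

Thus $X\cup Y$ is a member of $\mathcal E$ containing $b$. The choice of $U$, together with (11) and $X\subseteq U$, gives $\phi(X\cup Y)\ge\phi(U)>\phi(X)-\frac18$. For $Z=X\cap Y$ it follows that

$$\phi(Z)\le\phi(Y)+\phi(X)-\phi(X\cup Y)<\phi(S)+\tfrac14.$$

By (10), $Z\in\mathcal D$, and $Z\supseteq S\cup\{b\}$. Inequality (9) gives $f(Z)<f(S)+\frac12$. By integrality $Z$ is a minimizer. It contains $b$, contradicting the assumption that $p$ is essential. $\square$

Apply Lemma 6 repeatedly, with $R=O(K^4)$ and $P=O(K^3)$, until the live mixed pairs have total weight $O(K^{11})$.

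### 3.7. Proof of Theorem 3

Every negative pair is true at $\emptyset$, so the negative pairs have total weight at most $m^2K$. All live pairs together now have weight $O(K^{11})$. Put $\omega_e=\max_{\mathcal D}t_e$. Applying Lemma 5 to complete assignments of $e$ gives

$$\sum_e\omega_e=O(K^{11}).$$

Identify variables that imply one another, and let $\mathrm{cl}(Q)$ be the smallest member of $\mathcal L$ containing $Q$. Delete each monomial with $\mathrm{cl}(Q)\notin\mathcal D$. From each other monomial, remove the variables implied by its other variables. Collect terms. The result agrees with $f$ on $\mathcal D$ and has integer coefficients $a'_Q$. Its sets $Q$ are antichains in the implication order, with $\mathrm{cl}(Q)\in\mathcal D$.

For such a nonempty $Q$, all the sets $\mathrm{cl}(Q)\setminus A$ with $A\subseteq Q$ lie in $\mathcal D$. The alternating sum of a monomial $Q'$ over these sets vanishes unless $Q\subseteq Q'\subseteq\mathrm{cl}(Q)$. For an antichain $Q'$, this means $Q'=Q$. Therefore

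$$a'_Q=\sum_{A\subseteq Q}(-1)^{|A|}f(\mathrm{cl}(Q)\setminus A)=\sum_{e\supseteq Q}\ \sum_{A\subseteq Q}(-1)^{|A|}t_e(\mathrm{cl}(Q)\setminus A).$$

Summing over $Q$ gives

$$\sum_{Q\ne\emptyset}|a'_Q|\le4^m\sum_e\omega_e=O(K^{11})=O(\kappa^{17}).$$

The coefficients are integers, so only $O(\kappa^{17})$ variables occur.

A projection of a 2-CNF formula is again defined by 2-clauses. Hence the projection of $\mathcal D$ to these variables is defined by forbidding the pairs on them that are not live. For each such pair, add the product of its literals with coefficient $1+\sum_{Q\ne\emptyset}|a'_Q|$. The resulting polynomial has the same minimum as $f$. Subtract its constant term from it and from $\tau$ to obtain $(f',\tau')$. Since $|\tau-f(\emptyset)|\le K+\kappa$, the bit length is polynomial in $\kappa$.

Only $O(n^2)$ pairs are ever forbidden. The running time is therefore polynomial, and repetition brings the total error probability below $2^{-N}$. $\square$

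## 4. Cubic relaxations

In this section $f$ is cubic and $\gamma(f)$ refers to $\mathcal G_3$.

### 4.1. A matching formula

A *negaform* of $f$ is an expression $f=\ell-\sum_\theta\alpha_\theta\theta$. Here $\ell$ is affine, $\alpha_\theta\ge0$, and each $\theta$ is a product of two or three literals on distinct variables. A product is *mixed* if it contains both plain and complemented literals. The *cost* of a negaform is the total coefficient of its mixed products.

**Lemma 9.** *The least cost of a negaform of $f$ is $f(\mathbf0)+f(\mathbf1)-2\gamma(f)$.*

**Proof.** Following [19,16], replace $\ell$ by $\frac12(\ell(x)+\ell(\bar y))$, and replace $\prod_{i\in A}x_i\prod_{j\in B}\bar x_j$ by

$$\tfrac12\Big(\prod_{i\in A}x_i\prod_{j\in B}y_j+\prod_{i\in A}\bar y_i\prod_{j\in B}\bar x_j\Big).$$

This gives a relaxation $g\in\mathcal G_3$ with

$$2g(\mathbf0,\mathbf0)=\ell(\mathbf0)+\ell(\mathbf1)-\sum_\theta\alpha_\theta=f(\mathbf0)+f(\mathbf1)-\text{cost}. \tag{12}$$

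Conversely, decompose a relaxation $g\in\mathcal G_3$ as described after (5). By symmetry, $2g(\mathbf0,\mathbf0)=g(\mathbf0,\mathbf0)+g(\mathbf1,\mathbf1)$, and each product contributes minus its coefficient to this sum. Substitute $y=\bar x$ and discard the products that vanish. This gives a negaform for which the middle expression in (12) is at least $2g(\mathbf0,\mathbf0)$. $\square$

Define a graph whose vertices are the pairs of indices. For each triple $T=\{i,j,k\}$ with $a_T\ne0$ and each $i\in T$, it has an edge $(T,i)$ joining $ij$ and $ik$. Each cubic monomial thus gives a triangle.

For edge weights $\lambda$, let $\lambda(T)$ be the total on that triangle and $\deg_\lambda(v)$ the total at the vertex $v$. With $b_v$ as in (4), let $\nu$ be the value of

$$\max\ |\lambda|=\sum_T\lambda(T)\qquad\text{subject to}\qquad \deg_\lambda(v)\le b_v^+,\quad \lambda(T)\le|a_T|,\quad\lambda\ge0. \tag{13}$$

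**Theorem 10.** *For every cubic $f$,*

$$\gamma(f)=\tfrac12\Big(f(\mathbf0)+f(\mathbf1)-\sum_vb_v^++\nu\Big).$$

*Each feasible $\lambda$ gives, in linear time, a negaform of cost $\sum_vb_v^+-|\lambda|$.*

**Proof.** If $a_T<0$, put $\theta_T=x_ix_jx_k$ and $\theta_{T,i}=x_i\bar x_j\bar x_k$. If $a_T>0$, put $\theta_T=\bar x_i\bar x_j\bar x_k$ and $\theta_{T,i}=\bar x_ix_jx_k$. We claim that, for some affine $\ell$,

$$\begin{aligned}f=\ell&-\sum_T\big(|a_T|-\lambda(T)\big)\theta_T-\sum_{T,i}\lambda_{T,i}\theta_{T,i}\\&-\sum_{i<j}b_{ij}^-x_ix_j-\sum_{i<j}\big(b_{ij}^+-\deg_\lambda(ij)\big)x_i\bar x_j.\end{aligned} \tag{14}$$

The cubic coefficients agree. The first line contributes $\deg_\lambda(ij)-\sum_ka_{ijk}^+$ to the coefficient of $x_ix_j$, and the second contributes $b_{ij}-\deg_\lambda(ij)$. Their sum is $a_{ij}$, which proves the claim. The cost of (14) is $|\lambda|+\sum_vb_v^+-2|\lambda|$.

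It remains to show that no negaform costs less than $\sum_vb_v^+-\nu$. In the dual of (13), write the vertex multipliers as $1-\eta_v$. This gives

$$\sum_vb_v^+-\nu=\max_{0\le\eta\le1}\Big(\sum_vb_v^+\eta_v-\sum_T|a_T|z_T\Big),\qquad z_T=\max_{i\in T}(\eta_{ij}+\eta_{ik}-1)^+.$$

Take a maximizer with $\eta_v=0$ whenever $b_v\le0$, and define $z_T$ by the same formula for every triple. Put $\eta(T)=\eta_{ij}+\eta_{ik}+\eta_{jk}$. Since $\eta\le1$, we have $2z_T\le\eta(T)$. Let $\zeta_T=z_T$ if $a_T\le0$, and $\zeta_T=\eta(T)-z_T$ otherwise. In either case

$$z_T\le\zeta_T\le\eta(T)-z_T.$$

Let $\Lambda$ be the linear functional that vanishes on affine functions and has $\Lambda(x_ix_j)=\eta_{ij}$ and $\Lambda(x_ix_jx_k)=\zeta_T$. By (4), $\Lambda(f)=\sum_vb_v^+-\nu$.

For a quadratic product $\theta$, the value $\Lambda(-\theta)$ is $\eta_{ij}\le1$ if $\theta$ is mixed, and $-\eta_{ij}\le0$ otherwise. For cubic products,

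$$\begin{aligned}\Lambda(-x_ix_jx_k)&=-\zeta_T\le0,&\Lambda(-x_i\bar x_j\bar x_k)&=\eta_{ij}+\eta_{ik}-\zeta_T\le1,\\ \Lambda(-\bar x_i\bar x_j\bar x_k)&=\zeta_T-\eta(T)\le0,&\Lambda(-\bar x_ix_jx_k)&=\zeta_T-\eta_{jk}\le1.\end{aligned}$$

Thus every negaform costs at least $\Lambda(f)$. Lemma 9 completes the proof. $\square$

### 4.2. Half-integrality

Regard a triangle as dividing $|a_T|$ among four *modes*: its three edges and its unused capacity. The degree vector $\chi$ of an edge mode is the incidence vector of that edge, and that of the unused mode is zero. The difference of any two of these four vectors has exactly two nonzero entries, each $\pm1$.

**Theorem 11.** *For integer $f$, every extreme point of (13) is half-integral. Hence $f$ has a least-cost negaform with half-integral coefficients, and $4\gamma(f)$ is an integer.*

**Proof.** Fix an extreme point and choose parameters for each triangle as follows.

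- If at most three modes are positive, call one of them the base. The parameters are the weights of the other positive modes, with columns $\chi-\chi_{\rm base}$.
- If all four modes are positive, the parameters are the triangle's three contributions to the degrees, with unit columns.

The tight degree constraints form a linear system in these parameters with an integer right-hand side. Its columns are independent, since otherwise the point could be perturbed in both directions. Delete rows to make the system square and nonsingular. Every column has at most two nonzero entries, each $\pm1$.

Regard rows as nodes and two-entry columns as edges. Each connected component is square, so it consists of a spanning tree and one more column. Expand repeatedly along rows with a single entry. The determinant is $\pm1$ if the extra column has one entry, and $\pm2$ if it closes a cycle.

All parameters are therefore half-integral, and those with unit columns are integral. In a triangle with four positive modes, each edge weight has the form $(d_1+d_2-d_3)/2$ with integer degree contributions $d_i$. So all weights are half-integral. The other assertions follow from (14) and Theorem 10. $\square$

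**Example 12.** For a graph $H$, let $f=x_0\big(\sum_vx_v-\sum_{uv\in E(H)}x_ux_v\big)$. Then $b_{0v}=1$ and $b_{uv}=0$, so $\nu$ is the fractional matching number of $H$. If $H$ is a triangle, then $\gamma(f)=-3/4$. The denominators in Theorem 11 are thus best possible.

### 4.3. Algorithms

Let $M$ be the number of monomials of $f$, and put $W=2+\sum_{Q\ne\emptyset}|a_Q|$.

**Theorem 13.** *Let $f$ be cubic with integer coefficients. All networks below have $O(M)$ arcs and integer capacities $O(MW)$.*

(a) *A relaxation in $\mathcal G_3$ with $g(\mathbf0,\mathbf0)>\gamma(f)-\frac14$ can be found with $O(\log W)$ maximum flows.*

(b) *One further unweighted degree-constrained matching computation, on $O(M)$ edges, gives a half-integral negaform of least cost.*

(c) *A lower bound on $\min f$ that is at least $g^*_{\rm GRD}(f)$ can be found with $O(n\log W)$ maximum flows.*

**Proof.** (a) Discard isolated vertices. Given a feasible $\lambda$, put $r_v=b_v^+-\deg_\lambda(v)$. Create nodes $v^+$ and $v^-$, with arcs of capacity $r_v$ from the source to $v^+$ and from $v^-$ to the sink.

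A *move* transfers weight from one mode of a triangle to another. Give it two arcs according to its effect on the degrees.

| Effect of the move | Arcs |
|---|---|
| raises $u$ and $v$ | $u^+\to v^-,\ v^+\to u^-$ |
| raises $u$, lowers $v$ | $u^+\to v^+,\ v^-\to u^-$ |
| lowers $u$ and $v$ | $u^-\to v^+,\ v^-\to u^+$ |

Both arcs have one third of the weight of the mode being left as their capacity.

Given a flow, perform each move by the average of the flows on its two arcs. All mode weights remain nonnegative. By flow conservation, the degree of $v$ rises by the average of the flows on its two terminal arcs. So the new point is feasible, and $|\lambda|$ rises by half the flow value.

Let $\lambda^*$ be optimal, and put $\Delta_v=\deg_{\lambda^*}(v)-\deg_\lambda(v)\le r_v$. Choose moves that transform $\lambda$ into $\lambda^*$, taking from each mode at most its present weight. Place one third of each move on both of its arcs. This respects the capacities, and gives net outflow $\Delta_v/3$ at $v^+$ and net inflow $\Delta_v/3$ at $v^-$. Every cut with source side $X$ therefore has capacity at least

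$$\sum_{v^+\notin X}r_v+\sum_{v^+\in X}\frac{\Delta_v}3+\sum_{v^-\in X}\Big(r_v-\frac{\Delta_v}3\Big)\ \ge\ \sum_v\frac{\Delta_v}3=\frac23\big(\nu-|\lambda|\big).$$

Thus one maximum flow closes at least a third of the gap.

To control the numbers, let $A$ be the number of arcs and put $\delta=1/(24A)$. Start from $\lambda=0$, and in each step round the capacities down to multiples of $2\delta$. The weights remain multiples of $\delta$, and a gap $\epsilon$ becomes at most $\frac23\epsilon+\frac1{24}$. After $O(\log W)$ steps it is less than $\frac12$. Now use (14) and (12).

(b) Fix the integer parts of all four mode weights in every triangle. What remains is an instance of (13) with integer data and triangle capacities at most three. The fractional parts are feasible for it. By Theorem 11, its optimum together with the fixed part has half-integral value greater than $\nu-\frac12$, and hence equal to $\nu$. After doubling the capacities, an integer optimum suffices.

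Replace each unit of triangle capacity by a copy of $K_4$ whose vertices have degree bound one. Join three of these vertices to the three vertices of the triangle, one to each. If $0,1,2,3$ joining edges are used, the copy and its joining edges can contribute at most $2,2,3,3$ edges respectively, and these values are attained. So a copy gains one exactly when it uses at least two vertices of its triangle. A maximum degree-constrained subgraph therefore gives the required optimum.

(c) Run the procedure of Section 2.1 with the relaxations from (a). Each is minimized by one maximum flow. At termination $\min g>\gamma(f_0)-\frac14$. Since $4\gamma(f_0)$ is an integer,

$$\min f\ge\lceil\min g\rceil\ge\gamma(f_0)\ge g^*_{\rm GRD}(f).\qquad\square$$

With the maximum flow algorithm of [6], part (a) takes deterministic time $M^{1+o(1)}\log^{O(1)}W$. The extra step in (b) takes time $O(M^{3/2})$ by [9].

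**Remark 14.** For cubic $f$, Theorem 11 gives a smaller kernel than Corollary 4. Use half-integral negaforms throughout the procedure. The final relaxation, multiplied by four, has an integer network. Substituting $y=\bar x$ in (7) gives an Almost 2-SAT instance with budget at most $4\kappa$, whose clause multiplicities can be capped at the budget plus one. Then [17] gives a randomized kernel with $O(\kappa^6)$ variables, and [15] a deterministic polynomial kernel.

## 5. Quartic relaxations

Here $\gamma$ refers to $\mathcal G_4$. An *additive system* has unknowns $v_a\in[0,1]$ and equations of the forms $v_a=0$, $v_a=1$ and $v_a+v_b=v_c$, with $a,b,c$ distinct. General linear feasibility reduces to such systems by rescaling and expanding the coefficients in binary; see [21].

**Theorem 15.** *From an additive system one can construct, in linear time, an integer polynomial $f$ of degree at most four such that $\gamma(f)\ge0$, with equality exactly when the system is solvable. Moreover, the denominators of $\gamma(f)$ are unbounded over integer quartic polynomials.*

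**Proof.** Use spins $s_i=2x_i-1$. On the diagonal, a generator is a function $F(s)$ that becomes expressible after the spins are multiplied by some signs $\sigma_i$. Its value at $(\mathbf0,\mathbf0)$ is $\frac12(F(\sigma)+F(-\sigma))$. Call a linear functional $\Lambda$ on quartic polynomials *admissible* if

$$\Lambda(F)\ge\tfrac12\big(F(\sigma)+F(-\sigma)\big)$$

for all generators. Linear programming duality gives $\gamma(f)=\min\Lambda(f)$ over admissible $\Lambda$. Write $y_{ij}=\Lambda(s_is_j)$. Admissibility implies $\Lambda(1)=1$ and $|y_{ij}|\le1$.

For a set $Q$ of four indices and $i\in Q$, put $s_Q=\prod_{j\in Q}s_j$ and

$$\psi_{Q,i}=5-s_Q-\sum_{\{j,k\}\subset Q}s_js_k+2\sum_{j\in Q\setminus i}s_is_j.$$

This is four times the Hamming distance to $\{\sigma,-\sigma\}$, where $\sigma$ is negative only at $i$. After that sign change it is expressible with one auxiliary variable. Hence $\Lambda(\psi_{Q,i})\ge0$.

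*Admissible functionals.* Take any numbers $y_{ij}\in[-1,1]$, put $\Lambda(1)=1$, and let $\Lambda$ vanish on odd monomials. Then only the even part of each $F$ matters, and this part is submodular in the spins $r_i=\sigma_is_i$.

An even submodular function of four spins has the form $c_0+c\,r_Q-\sum c_{ij}r_ir_j$ with $c_{ij}\ge|c|$. It is therefore its value at $r=\mathbf1$ plus a nonnegative combination of

$$1-r_ir_j,\qquad 5+r_Q-\sum r_ir_j,\qquad 7-r_Q-\sum r_ir_j.$$

Put $A_\sigma=\sum_{\{i,j\}\subset Q}\sigma_i\sigma_jy_{ij}$, and call $\sigma$ odd or even according to its number of minus signs. The following conditions are thus sufficient for admissibility:

$$\begin{aligned}A_\sigma-7&\le\Lambda(s_Q)\le5-A_\sigma&&(\sigma\text{ odd}),\\ A_\sigma-5&\le\Lambda(s_Q)\le7-A_\sigma&&(\sigma\text{ even}).\end{aligned} \tag{15}$$

We always have $A_\sigma\le6$. For opposite parities, three terms cancel and $A_\sigma+A_{\sigma'}\le6$. So no lower bound in (15) exceeds an upper bound. We may take $\Lambda(s_Q)$ to be the smallest of the upper bounds.

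*Two gadgets.* Let $Q=\{1,2,3,4\}$.

The *copy* gadget is $\sum_{i\in Q}\psi_{Q,i}$. If an admissible $\Lambda$ vanishes on it, the four sums $\sum_{j\in Q\setminus i}y_{ij}$ are equal, and so $y_{12}=y_{34}$. Conversely, suppose $y_{12}=y_{34}$ and the other four values are zero. Then $A_\sigma=0$ for odd $\sigma$ and $A_\sigma\le2$ for even $\sigma$. Our choice gives $\Lambda(s_Q)=5$, and $\Lambda$ vanishes on the gadget.

The *addition* gadget is $\psi_{Q,1}+\psi_{Q,2}$. If an admissible $\Lambda$ vanishes on it, then

$$y_{13}+y_{14}=y_{23}+y_{24}.$$

Conversely, suppose this equation holds, and set $y_{12}=-1$ and $y_{34}=1$. Then $A_\sigma\le2$ for odd $\sigma$, with equality when $\sigma$ is negative only at 1 or only at 2. For even $\sigma$ we have $A_\sigma\le4$. Our choice gives $\Lambda(s_Q)=3$, and $\Lambda$ again vanishes on the gadget.

*The construction.* Give each unknown $v_a$ its own pair of spins, whose $y$-value represents $2v_a-1$. Impose the constant equations by terms $1\pm s_is_j$. For each equation $v_a+v_b=v_c$, take an addition gadget on four new spins and add the term $1+s_2s_4$. Connect its pairs $13$, $14$ and $23$ to the pairs of $a$, $b$ and $c$ by copy gadgets. Let $f$ be the sum of all these polynomials.

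Every admissible functional is nonnegative on each summand. So $\gamma(f)\ge0$, and equality yields a solution of the system. Conversely, a solution determines the $y$-values described above. Setting all other $y$-values to zero gives an admissible functional with $\Lambda(f)=0$.

Finally, repeated copying and doubling gives a solvable system that forces $v_1=2^{-q}$, for any $q\ge1$. Let $s_i,s_j$ be the spins of $v_1$. By Lagrangian duality, $\gamma(cf+s_is_j)=2^{1-q}-1$ for all sufficiently large integers $c$. $\square$

**Remark 16.** The implementation in [14] uses quartic generators only on quadruples where $f$ has a nonzero coefficient. The proof applies to that variant too, since every $\psi_{Q,i}$ used lies on such a quadruple.

## 6. Concluding discussion

*Open problems.* Theorem 3 needs both locality and expressibility. We do not know whether a polynomial kernel exists when the non-expressible quartic generator of [23] is admitted. We have not tried to optimize the exponent 17, and the general kernel is randomized. In the cubic case, each round takes almost linear time for polynomially bounded coefficients, but our only bound on the number of rounds is $n+1$. The algorithms have not been tested experimentally.

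*Summary.* Half-integrality underlies both the flow algorithm and the kernel for quadratic roof duality. For the relaxations of Kahl and Strandmark, it survives in degree three, where selecting the relaxation is a matching problem, and it fails for the quartic generator class. The kernel survives in every fixed degree. For an integer polynomial with a local expressible relaxation, the size to which the problem can be reduced depends only on the gap.
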